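\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\MM}{{\mathbf M}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vf}{{\mathbf f}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\inner}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

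\title{Measurement Bounds for Injectivity on Real Rank One Matrices\\ and Conjugate Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\it rank one relaxation} of phase retrieval replaces $\vx\vx^T$ by an arbitrary rank one matrix $\vx\vy^T$. Cai, Liu and Wang proved that $4d-1$ generic vectors in $\R^d$ determine every such matrix up to transposition. This property is equivalent to conjugate phase retrieval, for which Evans and Lai lowered the count to $4d-6$. We study how much further it can be lowered when $d\ge4$. For generic real frames it cannot be lowered at all. Every real frame with the property has at least $4d-6-2\alpha(d-2)$ vectors, where $\alpha$ counts the ones in the binary expansion. For even $d\geq 6$, the minimal number is $4d-6$ if and only if $d-2$ is a power of two. In all other even dimensions $d\ge 4$ we construct frames with $4d-7$ vectors. For odd $d\ge7$ we do not decide whether $4d-6$ is minimal.
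\end{abstract}

\section{Introduction}

Let $\F=\{\vf_l\}_{l=1}^N$ be a frame in $\R^d$. The squares $\inner{\vf_l,\vx}^2$ determine every $\vx\in\R^d$ up to sign when $\F$ is generic and $N\ge 2d-1$, and no shorter frame does so \cite{BCE}. Now suppose that we observe the products $\inner{\vf_l,\vx}\inner{\vf_l,\vy}$ for two unknown vectors. How many are needed to recover both, apart from their order and a reciprocal scaling?

The question comes from the alternating minimization method of Cai, Liu and Wang \cite{CLW}. Their method splits the unknown signal into two variables and fits the data with the map
\begin{equation}\label{eq:M}
 \MM_\F(X)=[\vf_1^TX\vf_1,\dots,\vf_N^TX\vf_N]^T,\qquad X=\vx\vy^T .
\end{equation}
This map cannot tell $X$ from $X^T$. Write $\cR_d$ for the set of real $d\times d$ rank one matrices with $X$ and $X^T$ identified. Injectivity on $\cR_d$ is the hypothesis under which \cite[Theorem 2.2]{CLW} justifies the relaxation, and \cite[Theorem 2.1(A)]{CLW} establishes it for generic frames with $N\ge 4d-1$. This is about twice the number needed for phase retrieval.

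\medskip
\noindent{\bf The Rank One Measurement Problem.}~~{\em What is the least $N=m(d)$ for which some frame of $N$ vectors in $\R^d$ makes $\MM_\F$ injective on $\cR_d$? What is the least $N$ for which a generic frame does?}
\medskip

We treat only real frames. Over $\C$ the map $X\mapsto(\vf_l^*X\vf_l)_l$ is complex linear, and its injectivity on rank one matrices is settled by dimension counting, with threshold $4d-4$; see \cite{CEHV} and \cite[Theorem 2.1]{Xu}. Over $\R$ the relevant equations may have complex solutions and no real ones. The earlier work that bears on this falls into three groups: (A) dimension and degree counts, (B) topological obstructions, and (C) special frames below the generic count.

The first group contains the best previous bounds. Evans and Lai \cite{EL} call a real frame {\em conjugate phase retrievable} if the moduli $|\inner{\vz,\vf_l}|$ determine every $\vz\in\C^d$ up to phase and complex conjugation. This is equivalent to injectivity on $\cR_d$ (Lemma \ref{lem:equiv}). They posed both questions above, answered them for $d=2,3$, and showed that $4d-6$ generic vectors suffice for $d\ge4$. For general $d$ their necessary condition gives only $m(d)\ge 2d-1$. Following the parity method of \cite{CEHV}, Xu \cite[Theorem 3.3]{Xu} showed that $4d-6$ measurements are needed to recover all symmetric matrices of rank at most two when $d=2^k+2$. That is a stronger requirement than ours, so his bound does not apply to $m(d)$. In fact $m(4)=9<10$.

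The second group derives lower bounds from theorems on immersions and embeddings. Heinosaari, Mazzarella and Wolf \cite{HMW} did this for complex phase retrieval; see also \cite{WX}. The underlying integrality theorems are due to Atiyah and Hirzebruch \cite{AH} and Mayer \cite{Mayer}. The manifold relevant here is the real Grassmannian of planes. Immersions of real Grassmannians were studied in \cite{HS}, and Walgenbach \cite{Wal} applied integrality theorems to homogeneous spaces. Section \ref{sec:index} adapts this method.

The examples in the third group concern complex phase retrieval, where the generic count is $4d-4$. Bodmann and Hammen \cite{BH} attained it by evaluating polynomials on two circles. Vinzant \cite{Vin} found $11$ vectors in $\C^4$, which is optimal \cite{HK}, and Kim \cite{Kim} found $19$ vectors in $\C^6$ by evaluating polynomials on two lines. Both examples were certified by computer. For measurements that need not have rank one, savings governed by binary digits come from Milgram's bilinear maps \cite{Mil,HMW}. We know of no earlier real frame that beats $4d-6$ in our problem.

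In this paper we show that the generic threshold is exactly $4d-6$ for $d\ge 4$, and that $m(d)=4d-O(\log d)$. Hence no choice of frame removes the factor of two from the injectivity hypothesis of \cite{CLW}. We also determine the even dimensions in which $4d-6$ is minimal: they are exactly $d=2^k+2$ with $k\geq2$. In every other even dimension $d\ge4$ we construct a frame of $4d-7$ vectors. The proofs use no computer calculation. The precise statement is in Section \ref{sec:main}, the lower bounds are in Section \ref{sec:lower}, and the construction is in Section \ref{sec:frames}.

\section{Injectivity on Rank One Matrices}\label{sec:main}

Consider the following set of quadratic forms on $\R^d$:
\begin{equation}\label{eq:Sigma}
 \Sigma_d=\{\ell_1\ell_2-\ell_3\ell_4:\ \ell_1,\dots,\ell_4 \text{ are real linear forms}\}.
\end{equation}
The $\ell_i$ may be dependent or zero. Writing each product as a difference of squares shows that $\Sigma_d$ consists of the forms with at most two positive and at most two negative eigenvalues. In particular $\Sigma_d$ is closed.

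\begin{lem}\label{lem:equiv}
For $\F\subset\R^d$ the following are equivalent.
\begin{itemize}
\item[\rm (A)] $\MM_\F$ is injective on $\cR_d$.
\item[\rm (B)] No nonzero $q\in\Sigma_d$ vanishes at every vector of $\F$.
\item[\rm (C)] $\F$ is conjugate phase retrievable.
\end{itemize}
\end{lem}

\Proof The matrix $\vx\vy^T$ defines the form $\xi\mapsto\inner{\xi,\vx}\inner{\xi,\vy}$. By unique factorization this form determines $\vx\vy^T$ up to transposition. The differences of two nonzero products of linear forms are exactly the elements of $\Sigma_d$; for a single product $q$, use $q=2q-q$. Hence (A) and (B) are equivalent.

A vector $\vz\in\C^d$ defines the form $\xi\mapsto|\inner{\vz,\xi}|^2$ on $\R^d$. By unique factorization over $\C$, this form determines $\vz$ up to phase and conjugation. These forms are the sums of two squares of real linear forms, and their differences make up $\Sigma_d$. Hence (B) and (C) are equivalent. \eproof

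We call $\F$ {\em injective} if these conditions hold. Adding vectors preserves injectivity. The word {\em generic} means outside a proper real algebraic subset. Let $\alpha(k)$ be the number of ones in the binary expansion of $k$.

\begin{theo}\label{thm:main}
Let $d\ge4$ and $\alpha=\alpha(d-2)$.
\begin{itemize}
\item[\rm (A)] If $N\le 4d-7$, then the non-injective families of $N$ vectors contain a nonempty open subset of $\R^{d\times N}$.
\item[\rm (B)] If $d=5$, or $d=2^k+2$ with $k\ge2$, then $m(d)=4d-6$.
\item[\rm (C)] If $d$ is odd, then $m(d)\ge 4d-6-2\alpha$. If $d$ is even, then $m(d)\ge 4d-5-2\alpha$, and this improves to $m(d)\ge 4d-4-2\alpha$ when $\alpha\equiv2,3\pmod 4$.
\item[\rm (D)] If $d=4$, or $d$ is even and $d-2$ is not a power of two, then $m(d)\le 4d-7$.
\end{itemize}
\end{theo}

A generic frame with $N\ge4d-6$ is injective by \cite[Theorem 2.5]{EL}. Together with (A), this identifies the generic threshold, and it supplies the upper bound in (B). By (C) and (D), $m(d)$ is $4d-8$ or $4d-7$ whenever $d$ is even and $\alpha(d-2)=2$. Some small cases are
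\[
\begin{array}{c|ccccccc}
 d&4&5&6&8&10&12&18\\ \hline
 4d-1&15&19&23&31&39&47&71\\
 m(d)&9&14&18&24\text{ or }25&34&40\text{ or }41&66
\end{array}
\]
The theorem leaves open whether $m(d)<4d-6$ for odd $d\ge7$, and whether $4d-m(d)$ is unbounded.

Part (A) and the case $d=4$ of (D) rest on one standard fact. If $q_0$ is an indefinite form of rank four, its real zeros are Zariski dense in the irreducible complex quadric $q_0=0$. So every quadratic form vanishing at those zeros is a multiple of $q_0$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}(A).~~}
It suffices to take $N=4d-7$. The forms of signature $(2,2)$ make up a manifold $\Sigma^\circ\subset\Sigma_d$ of dimension $4d-6$. Fix $q_0\in\Sigma^\circ$ and let $T$ be the tangent space there, which contains $q_0$. By the fact above, the evaluations at the real zeros of $q_0$ span the annihilator of $q_0$ in $T^*$. Choose zeros $\vf_1,\dots,\vf_N$ that give a basis of this annihilator. The map $q\mapsto(q(\vf_l))_{l}$ from $\Sigma^\circ$ to $\R^N$ vanishes at $q_0$ and is a submersion there. By the implicit function theorem it still has a zero after any small perturbation of the $\vf_l$. \eproof

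\noindent{\bf Proof of Theorem \ref{thm:main}(D) for $d=4$.~~}
Let $q_0=\xi_1^2+\xi_2^2+\xi_3^2-\xi_4^2$. The quadratic forms on $\R^4$ have dimension ten, so there are nine real zeros of $q_0$ at which only the multiples of $q_0$ vanish. No nonzero multiple of $q_0$ lies in $\Sigma_4$. \eproof

\section{Lower Bounds}\label{sec:lower}

Section \ref{sec:odd} proves Theorem \ref{thm:main}(B) by a parity argument. Section \ref{sec:index} proves Theorem \ref{thm:main}(C) by an index computation.

\subsection{Dimensions with odd degree}\label{sec:odd}

Let $X_r$ be the complex projective variety of quadratic forms of rank at most $r$ in $d$ variables. We have $\dim X_4=4d-7$ and $\dim X_3=3d-4$, and $X_4\setminus X_3$ is smooth. The degree $\delta_d$ of $X_4$ is odd for the values of $d$ in Theorem \ref{thm:main}(B); see Appendix \ref{app}. As in \cite{CEHV,Xu}, odd degree produces a real form of rank at most four in the kernel. We must also control its signature, and this is where $d\ge5$ is needed.

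\begin{prop}\label{prop:odd}
Suppose that $d\ge5$ and $\delta_d$ is odd. Then any $4d-7$ real linear functionals on the quadratic forms on $\R^d$ have a common zero in $\Sigma_d\setminus\{0\}$.
\end{prop}

\Proof The unit sphere of $\Sigma_d$ is compact, so it suffices to treat generic real functionals $\lambda_1,\dots,\lambda_{4d-7}$. Since $3d-4<4d-8$, the common zero set of the first $4d-8$ functionals misses $X_3$. By Bertini's theorem it meets $X_4$ in a smooth curve $Y$, and the last functional has $\delta_d$ simple zeros on $Y$. The nonreal zeros come in conjugate pairs, so an odd number are real.

The real locus of $Y$ is a disjoint union of circles. One of them, say $\Gamma$, contains an odd number of the zeros. Then $\Gamma$ is not contractible in real projective space, so it lifts to a path of real forms from some $q$ to $-q$. Every form on this path has rank exactly four, and hence the signature is constant along it. Thus $q$ and $-q$ have the same signature, which must be $(2,2)$. Any zero of $\lambda_{4d-7}$ on $\Gamma$ gives the required form. \eproof

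Taking the functionals to be evaluations at the frame vectors proves Theorem \ref{thm:main}(B).

\subsection{General dimensions}\label{sec:index}

We use the following integrality theorem \cite{AH,Mayer}.

\begin{theo}\label{thm:mayer}
Let $X$ be a closed oriented manifold of dimension $2k$ with $k$ even. Let $W$ be an oriented real vector bundle on $X$ of rank $2s$ or $2s+1$, with $w_2(W)=w_2(TX)$. Write the Pontryagin classes formally as $p(TX)=\prod_i(1+x_i^2)$ and $p(W)=\prod_j(1+y_j^2)$, and set
\[
 I(X,W)=\Bigl\langle\prod_i\frac{x_i/2}{\sinh(x_i/2)}\prod_j\cosh\frac{y_j}2,\ [X]\Bigr\rangle .
\]
Then $2^sI(X,W)$ is an integer. It is even in each of the following cases.
\begin{itemize}
\item[\rm (A)] $W$ has rank $2s$ and its rational Euler class is zero.
\item[\rm (B)] $W$ has rank $2s+1$ and $2k-(2s+1)\equiv\pm3\pmod 8$.
\end{itemize}
\end{theo}

For orientation we recall why this holds; see \cite{LM} for background. Up to sign, the integer is the index of the Dirac operator twisted by the spinors of $W$. This operator is globally defined because $w_2(W)=w_2(TX)$. In case (A) it splits into two half-spinor operators with the same index. In case (B) its kernel and cokernel are quaternionic.

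\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}(C).~~} We treat the two parities of $d$ separately.

\vspace{2mm}
\noindent{\em Case 1:~~$d$ is even.}

Put $k=d-2$ and let $\F$ be an injective frame of $N$ vectors. Let $V$ be the space of linear forms on $\R^d$, and let $G$ be the Grassmannian of planes $E\subset V$. It has dimension $2k$ and is orientable because $d$ is even. Denote its tautological bundle by $\gamma$. Then $TG\cong\gamma\otimes\gamma^\perp$.

For $E\in G$, the forms $\ell_1\ell_2-\ell_3\ell_4$ with $\ell_1,\ell_3\in E$ make up a linear space $S^2E\oplus(E\otimes E^\perp)$ contained in $\Sigma_d$. Evaluation at $\F$ is injective on this space by Lemma \ref{lem:equiv}. So there is a bundle $\nu$ of rank $N-2k-3$ with
\begin{equation}\label{eq:nu}
 TG\oplus S^2\gamma\oplus\nu\cong G\times\R^N .
\end{equation}
Set $W=\nu\oplus\det\gamma$, which has rank $N-2k-2$. The splitting principle gives $w(S^2\gamma)=1+w_1(\gamma)=w(\det\gamma)$, so \eqref{eq:nu} yields $w(TG)w(W)=1$. Hence $W$ is orientable and $w_2(W)=w_2(TG)$.

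We compute rational classes on the double cover $\widetilde G$ of oriented planes, since pullback to $\widetilde G$ is injective on rational cohomology. There $\det\gamma$ is trivial, so the rational Euler class of $W$ is zero. The manifold $\widetilde G$ is a smooth quadric in $\C P^{d-1}$, and $\gamma$ pulls back to the Hopf line bundle. The Euler class $x$ of this line bundle therefore satisfies $\inner{x^k,[\widetilde G]}=\pm2$. We have $p(\gamma)=1+x^2$ and $p(S^2\gamma)=1+4x^2$. Now $TG\oplus S^2\gamma\oplus\det\gamma\cong\gamma\otimes V$, and with \eqref{eq:nu} this gives
\[
 p(TG)=\frac{(1+x^2)^d}{1+4x^2},\qquad p(W)=(1+x^2)^{-d}.
\]
The class that defines $I(G,W)$ thus pulls back to
\[
 \Bigl(\frac{x/2}{\sinh(x/2)}\Bigr)^{d}\,\frac{\sinh x}{x}\,\Bigl(\cosh\frac x2\Bigr)^{-d}
 =\Bigl(\frac{x}{\sinh x}\Bigr)^{k+1}.
\]
The degree of the cover cancels the factor $2$ in $\inner{x^k,[\widetilde G]}$. Substituting $y=\sinh x$, we obtain
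\[
 \pm I(G,W)=\operatorname*{Res}_{x=0}\frac{dx}{\sinh^{k+1}x}
 =\operatorname*{Res}_{y=0}\frac{dy}{y^{k+1}\sqrt{1+y^2}}
 =(-1)^{k/2}\,2^{-k}\binom{k}{k/2}.
\]
The exponent of $2$ in $\binom{k}{k/2}$ is $\alpha(k)=\alpha$. Consequently
\begin{equation}\label{eq:oddindex}
 2^{k-\alpha}I(G,W)\ \text{ is an odd integer.}
\end{equation}

If $m(d)\le4d-6-2\alpha$, we may add vectors so that $N=4d-6-2\alpha$. Then $W$ has rank $2(k-\alpha)$, and \eqref{eq:oddindex} contradicts Theorem \ref{thm:mayer}(A).

If $\alpha\equiv2,3\pmod4$ and $m(d)\le4d-5-2\alpha$, take $N=4d-5-2\alpha$. Then $W$ has rank $2(k-\alpha)+1$, and $2k$ minus this rank is $2\alpha-1\equiv\pm3\pmod 8$. Now \eqref{eq:oddindex} contradicts Theorem \ref{thm:mayer}(B).

\vspace{2mm}
\noindent{\em Case 2:~~$d$ is odd.}

Take an injective frame of $N=m(d)$ vectors, so that $\vf_1\ne0$. Let $\pi$ be the orthogonal projection onto $\vf_1^\perp\cong\R^{d-1}$. If a nonzero $q\in\Sigma_{d-1}$ vanished at $\pi\vf_2,\dots,\pi\vf_N$, then $q\circ\pi\in\Sigma_d$ would vanish on the whole frame. Hence $m(d)\ge m(d-1)+1$. Since $\alpha(d-3)=\alpha-1$, Case 1 gives
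\[
 m(d)\ge 4(d-1)-5-2(\alpha-1)+1=4d-6-2\alpha .
\]
\eproof

\section{Construction of Small Frames}\label{sec:frames}

It remains to prove Theorem \ref{thm:main}(D) when
\[
 d=2n+2,\qquad n=2^rs,\qquad r\ge0,\quad s\ge3\text{ odd}.
\]
We identify the linear forms on $\R^d$ with complex polynomials of degree at most $n$. This identification is also used for real phase retrieval with measurements of higher rank \cite{WX}. A first group of measurements forces a form in $\Sigma_d$ to factor. A phase is lost when we pass from the form to its factors, and this saves one measurement when both factors are nonconstant. The case of a constant factor needs a special set of points in the plane.

Section \ref{sec:count} collects the dimension counts, Section \ref{sec:points} chooses the points, and Section \ref{sec:frame} builds the frame.

\subsection{Dimension counting}\label{sec:count}

Let $\cV$ be the space of real polynomials in $\Re z$ and $\Im z$ of degree at most $2n$. A {\em cone} is a semialgebraic subset of $\cV$ that contains $0$ and is closed under multiplication by positive scalars. For the standard properties of semialgebraic dimension we refer to \cite[Chapter 2]{BCR}.

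For a list $Z=(z_1,\dots,z_k)\in\C^k$ and a cone $A$, put
\begin{align*}
 A(Z)&=\{h\in A:\ h(z_1)=\dots=h(z_k)=0\},\\
 A^\flat(Z)&=\{0\}\cup\{h\in A(Z):\ |z-z_l|^2\text{ divides $h$ for some }l\}.
\end{align*}
We say that $Z$ {\em detects} $A$ if $A(Z)=\{0\}$. If $A$ is closed, then the lists that detect $A$ form an open set, by compactness of the unit sphere of $A$.

\begin{lem}\label{lem:generic}
Let $A$ be a cone with $\dim A\le D$. For generic $Z\in\C^k$,
\[
 \dim\bigl(A(Z)\setminus\{0\}\bigr)\le D-k,\qquad \dim\bigl(A^\flat(Z)\setminus\{0\}\bigr)\le D-k-1 .
\]
In particular, a generic list of $k\ge D$ points detects $A$.
\end{lem}

\Proof A nonzero $h\in\cV$ has a zero set of dimension at most one in the plane. So the pairs $(h,Z)$ with $0\ne h\in A(Z)$ form a semialgebraic set of dimension at most $D+k$. The generic fiber of its projection to $\C^k=\R^{2k}$ has dimension at most $D-k$.

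The polynomials $|z-\zeta|^2$ are irreducible over $\R$ and pairwise non-proportional, so only finitely many of them divide a given $h\ne0$. Hence the pairs with $0\ne h\in A^\flat(Z)$ form a set of dimension at most $D+k-1$. This gives the second bound. Finally, a cone of dimension zero equals $\{0\}$. \eproof

We will need points close to prescribed, non-generic positions. Given $\zeta\in\C^k$, a line through $\zeta$ that is not contained in a given proper algebraic subset meets it in finitely many points. So there is a segment $Z_t=\zeta+t\eta$ such that $Z_t$ is generic for all $0<t<1$. The next lemma passes to the limit along such a segment.

\begin{lem}\label{lem:limit}
Let $\{A_t\}_{0<t<1}$ be a semialgebraic family of cones with $\dim A_t\le D$. Let $A_0$ be the set of limits of sequences $h_i\in A_{t_i}$ with $t_i\to0$. Then $A_0$ is a closed cone with $\dim A_0\le D$. A list that detects $A_0$ also detects $A_t$ for all small $t>0$.
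\end{lem}

\Proof The set $T=\{(h,t):h\in A_t\}$ has dimension at most $D+1$, and $A_0\times\{0\}$ is the slice $t=0$ of its closure $\overline T$. So $A_0$ is a closed cone. The slice lies in $\overline T\setminus T$, whose dimension is less than $\dim T$ by \cite[Proposition 2.8.13]{BCR}. If a list failed to detect $A_{t_i}$ along a sequence $t_i\to0$, then a limit of unit vectors would give a nonzero element of $A_0$ vanishing on the list. \eproof

Let $\cP_e$ be the space of complex polynomials in $z$ of degree at most $e$. For two such polynomials define the real-valued function
\[
 [u_1,u_2](z)=\Im\bigl(u_1(z)\overline{u_2(z)}\bigr).
\]
For $0\le e\le n$ we use three cones:
\begin{gather*}
 \cL_e=\{[u_1,u_2]:u_1,u_2\in\cP_e\},\qquad
 \cB_e=\{[p_1,p_2]:p_1,p_2\in\cP_e\cap\R[z]\},\\
 \cW_e=\{|w|^2:w\in\cP_e\}.
\end{gather*}
For cones $A$ and $B$ we write $AB=\{ab:a\in A,\ b\in B\}$. All products that occur below lie in $\cV$.

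\begin{lem}\label{lem:cones}
\begin{itemize}
\item[\rm (A)] $[u_1,u_2]=0$ if and only if $u_1,u_2$ are linearly dependent over $\R$.
\item[\rm (B)] The cones $\cL_e$, $\cB_e$ and $\cW_e$ are closed. For $e\ge1$ we have $\dim\cL_e\le4e$ and $\dim\cB_e\le2e-1$.
\item[\rm (C)] If $A$ and $B$ are nonzero closed cones, then $AB$ is closed and $\dim AB\le\dim A+\dim B-1$.
\end{itemize}
\end{lem}

\Proof For (A) we may assume $u_2\ne0$. Then $[u_1,u_2]=0$ says that the rational function $u_1/u_2$ takes only real values. By the open mapping theorem this holds exactly when it is a real constant.

For (B), note that the bracket is alternating and bilinear over $\R$, so it is invariant under the action of $SL_2(\R)$ on pairs. We may therefore represent a bracket by polynomials whose real coefficient vectors are orthogonal and have equal length. For such pairs, (A) and compactness give $\|[u_1,u_2]\|\ge c\|u_1\|^2$ with $c>0$. Hence $\cL_e$ and $\cB_e$ are closed. In the same way $\||w|^2\|\ge c\|w\|^2$ shows that $\cW_e$ is closed.

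The group $SL_2(\R)$ acts freely on independent real pairs, so $\dim\cB_e\le2(e+1)-3$. For complex pairs we may also multiply both polynomials by a common phase. On pairs that are independent over $\C$, the resulting four-dimensional group has finite stabilizers. These pairs contribute dimension at most $4(e+1)-4$ to $\cL_e$. Pairs that are dependent over $\C$ give $\pm\cW_e$, which has dimension at most $2e+1\le4e$.

For (C), a product of nonzero polynomials is nonzero, so compactness gives
\begin{equation}\label{eq:prod}
 \|ab\|\ge c\|a\|\,\|b\|
\end{equation}
for polynomials of bounded degree. Every element of $AB$ can be written with $\|a\|=1$. Both assertions follow. \eproof

\subsection{Choice of the points}\label{sec:points}

The cone $\cL_n$ has dimension up to $4n$, so Lemma \ref{lem:generic} alone asks for $4n$ points. We save one by placing the points near a sequence of rays. The first ray forces $u_1/u_2$ to have real coefficients, the next forces it to be a function of $z^2$, the next a function of $z^4$, and so on. The saving occurs when the degree to be halved is odd. The repeated halving is modeled on the binary structure of Milgram's maps \cite{Mil}, and evaluation on lines or circles appears in \cite{BH,Kim}. Common zeros of $u_1$ and $u_2$ can spoil each halving step, and the second bound in Lemma \ref{lem:generic} controls them.

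\begin{prop}\label{prop:points}
If $n=2^rs$ with $s\ge3$ odd, then some list of $4n-1$ points detects $\cL_n$.
\end{prop}

\Proof For $0\le j\le r+1$ and $1\le e\le n/2^j$ define $\cB_e^{j}=\{\beta(z^{2^j}):\beta\in\cB_e\}$. This is a closed cone of dimension at most $2e-1$. Put
\[
 \cS_j=\bigcup_{1\le e\le n/2^j}\cW_{n-2^je}\,\cB_e^{j},\qquad D_j=\frac{2n}{2^{j}}-1 .
\]
We prove the following statement by downward induction on $j$:
\begin{equation}\label{eq:claim}
 \text{every closed cone $A\subset\cS_j$ with $\dim A\le D_j$ is detected by a list of $D_j-1$ points.}
\end{equation}

Let $A$ be such a cone. Suppose that $h=|w|^2b\in A(Z)$, where $w\in\cP_{n-2^je}$ and $b\in\cB_e^j$. Either $w$ vanishes at a point of $Z$, in which case $h\in A^\flat(Z)$, or $b$ vanishes at every point of $Z$. Thus
\begin{equation}\label{eq:split}
 A(Z)=A^\flat(Z)\cup A^\sharp(Z),\qquad
 A^\sharp(Z)=A\cap\bigcup_{1\le e\le n/2^j}\cW_{n-2^je}\bigl(\cB_e^j(Z)\bigr).
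\end{equation}
The cone $A^\sharp(Z)$ is closed by Lemma \ref{lem:cones}.

\vspace{2mm}
\noindent{\em Case 1:~~$j=r+1$.}

Here $D_j=s-1$. Take a generic list $Z$ of $s-2\ge1$ points. By Lemma \ref{lem:generic} the cone $A^\flat(Z)$ has dimension zero, so it equals $\{0\}$. Since $s$ is odd, $e\le s/2$ implies $\dim\cB_e^j\le2e-1\le s-2$. Hence $Z$ detects every $\cB_e^j$, and $A^\sharp(Z)=\{0\}$. This proves \eqref{eq:claim} for $j=r+1$.

\vspace{2mm}
\noindent{\em Case 2:~~$0\le j\le r$, and \eqref{eq:claim} holds for $j+1$.}

Put $k=n/2^j$, an integer with $k\ge3$. Then $D_j=2k-1$ and $D_{j+1}=k-1$. Let
\[
 \zeta_l=l\exp(i\pi/2^{j+1}),\qquad l=1,\dots,k .
\]
The numbers $\zeta_l^{2^j}$ are $k$ distinct points on the positive imaginary axis. Choose a segment of lists $Z_t\to(\zeta_1,\dots,\zeta_k)$ that are generic for $A$, and put $A_t=A^\sharp(Z_t)$. By Lemma \ref{lem:generic},
\begin{equation}\label{eq:dims}
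 \dim A_t\le k-1,\qquad \dim A^\flat(Z_t)\le k-2 .
\end{equation}
Let $A_0$ be the limit cone of Lemma \ref{lem:limit}. It is closed and has dimension at most $D_{j+1}$.

We show that $A_0\subset\cS_{j+1}$. Let $0\ne h\in A_0$, and write $h$ as a limit of products $|w_i|^2b_i$ with $b_i\in\cB_e^j(Z_{t_i})$. After passing to a subsequence we may assume that $e$ is fixed and $\|w_i\|=1$. The $b_i$ are then bounded by \eqref{eq:prod}. Passing to a further subsequence and using that $\cB_e^j$ is closed, we get
\[
 h=|w(z)|^2\,[p_1,p_2](z^{2^j}),\qquad \deg w\le n-2^je,
\]
where $p_1,p_2$ are real polynomials of degree at most $e\le k$ and $[p_1,p_2]$ vanishes at every $\zeta_l^{2^j}$.

On the imaginary axis, $2i[p_1,p_2]$ agrees with the odd polynomial
\[
 p_1(z)p_2(-z)-p_1(-z)p_2(z).
\]
This polynomial has degree at most $2k$ and vanishes at the $2k+1$ points $0$ and $\pm\zeta_l^{2^j}$. So it is zero, and $p_1/p_2$ is an even rational function. It is nonconstant because $h\ne0$. Hence
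\[
 p_1(z)=g(z)\tilde p_1(z^2),\qquad p_2(z)=g(z)\tilde p_2(z^2),
\]
where $\tilde p_1,\tilde p_2$ are coprime real polynomials of maximal degree $\tilde e\ge1$, and $g$ is a polynomial with $\deg g\le e-2\tilde e$. Therefore
\[
 h=\bigl|w(z)g(z^{2^j})\bigr|^2\,[\tilde p_1,\tilde p_2](z^{2^{j+1}}),\qquad
 \deg\bigl(w(z)g(z^{2^j})\bigr)\le n-2^{j+1}\tilde e ,
\]
and $h\in\cS_{j+1}$.

By the induction hypothesis, some list $Z'$ of $k-2$ points detects $A_0$. By Lemma \ref{lem:limit} it detects $A_t$ for some $t>0$, which we now fix. Since $A_t$ is closed, all lists near $Z'$ also detect $A_t$. By \eqref{eq:dims} and Lemma \ref{lem:generic}, a generic one among them detects $A^\flat(Z_t)$ as well. In view of \eqref{eq:split}, this list together with $Z_t$ detects $A$. The total number of points is $2k-2=D_j-1$, which completes the induction.

\vspace{2mm}
We now apply \eqref{eq:claim} with $j=0$. Choose a segment of lists $Z_t\to(1,2,\dots,2n+1)$ that are generic for $\cL_n$, and put $A_t=\cL_n(Z_t)$. Then $\dim A_t\le4n-(2n+1)=D_0$. A nonzero element $h$ of the limit cone $A_0$ has the form $[u_1,u_2]$ with $u_1,u_2\in\cP_n$. It vanishes at $2n+1$ real points, and hence on all of $\R$. So $u_1/u_2$ is a rational function with real coefficients, and it is nonconstant because $h\neq0$. Write $u_1=wp_1$ and $u_2=wp_2$ with $p_1,p_2$ real and coprime. Then $h=|w|^2[p_1,p_2]\in\cS_0$.

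By \eqref{eq:claim} and Lemma \ref{lem:limit}, some list of $D_0-1=2n-2$ points detects $A_t$ for a small $t>0$. Together with $Z_t$ it gives $4n-1$ points that detect $\cL_n$. \eproof

\subsection{The frame}\label{sec:frame}

\noindent{\bf Proof of Theorem \ref{thm:main}(D) for $d>4$.~~}
By Lemma \ref{lem:cones},
\[
 \dim\bigl(\cL_e\cL_{n-e}\bigr)\le4n-1\qquad\text{for }1\le e\le n-1 ,
\]
while $\cL_0\cL_n=\cL_n$. By Proposition \ref{prop:points}, the lists of $4n-1$ points that detect $\cL_n$ form a nonempty open set. Choose a generic list $Z=(z_1,\dots,z_{4n-1})$ in this set. Its points are distinct, and by Lemma \ref{lem:generic},
\begin{equation}\label{eq:detect}
 Z\text{ detects }\cL_e\cL_{n-e}\text{ for every }0\le e\le n .
\end{equation}

Fix a real linear isomorphism $a\mapsto\ell_a$ from $\cP_n$ onto the space of linear forms on $\R^d$. For $z\in\C$ and $|\omega|=1$, define $\vf(\omega,z)\in\R^d$ by
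\[
 \ell_a\bigl(\vf(\omega,z)\bigr)=\Re\bigl(\omega\,a(z)\bigr)\qquad\text{for all }a\in\cP_n .
\]
Our frame is
\begin{equation}\label{eq:frame}
 \F=\{\vf(1,z_l)\}_{l=1}^{4n-1}\ \cup\ \{\vf(i,z_l),\ \vf(e^{i\pi/4},z_l)\}_{l=1}^{2n+1}.
\end{equation}
It has $(4n-1)+2(2n+1)=8n+1=4d-7$ vectors.

Suppose that a nonzero form $q=\ell_{a_1}\ell_{a_2}-\ell_{a_3}\ell_{a_4}$ vanishes on $\F$. Put
\[
 S=a_1a_2-a_3a_4,\qquad H=\Re\bigl(a_1\overline{a_2}-a_3\overline{a_4}\bigr).
\]
The identity $2\Re\mu\,\Re\mu'=\Re(\mu\mu')+\Re(\mu\overline{\mu'})$ gives
\begin{equation}\label{eq:SH}
 2q\bigl(\vf(\omega,z)\bigr)=\Re\bigl(\omega^2S(z)\bigr)+H(z).
\end{equation}
For $l\le2n+1$, the three values $\omega^2=1,-1,i$ show that $S(z_l)=0$. Since $\deg S\le2n$, it follows that $S=0$. By \eqref{eq:SH}, $H$ then vanishes at all $4n-1$ points of $Z$.

Because $S=0$, the polynomial matrix formed from the $a_i$ has rank one. Since $\C[z]$ is a unique factorization domain, we can write
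\begin{equation}\label{eq:factor}
 \begin{pmatrix}a_1&a_3\\a_4&a_2\end{pmatrix}
 =\begin{pmatrix}u_1\\u_2\end{pmatrix}\begin{pmatrix}v_1&v_2\end{pmatrix}
\end{equation}
with polynomial factors. Comparing degrees gives $u_1,u_2\in\cP_e$ and $v_1,v_2\in\cP_{n-e}$ for some $0\le e\le n$. Substituting \eqref{eq:factor} into $H$, we find
\[
 H=\Re\Bigl(u_1\overline{u_2}\,\bigl(v_1\overline{v_2}-v_2\overline{v_1}\bigr)\Bigr)
 =-2\,[u_1,u_2]\,[v_1,v_2]\ \in\ \cL_e\cL_{n-e}.
\]
Hence $H=0$ by \eqref{eq:detect}. By Lemma \ref{lem:cones}(A), either $u_1,u_2$ or $v_1,v_2$ are dependent over $\R$. So the rows or the columns of the matrix in \eqref{eq:factor} are dependent over $\R$. As $a\mapsto\ell_a$ is real linear, the same is true of the corresponding matrix of linear forms, and
\[
 q=\det\begin{pmatrix}\ell_{a_1}&\ell_{a_3}\\ \ell_{a_4}&\ell_{a_2}\end{pmatrix}=0 .
\]
This is a contradiction. By Lemma \ref{lem:equiv} the frame \eqref{eq:frame} is injective. \eproof

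Since $\Sigma_d$ is closed, all frames near \eqref{eq:frame} are injective too. Thus in the dimensions of Theorem \ref{thm:main}(D), a Gaussian frame of $4d-7$ vectors is injective with a probability strictly between $0$ and $1$. The construction uses successive small perturbations and gives no quantitative stability bound.

\appendix
\section{Parity of the degree}\label{app}

The parity of the degrees of symmetric determinantal varieties is studied in \cite{FFL}. We include the short calculation for rank four. With $c=d-4$, the formula of Harris and Tu \cite{HT} reads
\[
 \delta_d=\prod_{i=0}^{c-1}\binom{d+i}{c-i}\Big/\binom{2i+1}{i}.
\]
Using $\binom{d+1+i}{c+1-i}=\frac{d+1+i}{c+1-i}\binom{d+i}{c-i}$ for $0\le i\le c$, we get
\[
 \frac{\delta_{d+1}}{\delta_d}=\binom{2d-3}{d-3}\Big/\binom{2d-7}{d-4}
 =\frac{4(2d-3)(2d-5)}{d(d-1)}=\frac{C_{d-1}}{C_{d-3}},
\]
where $C_j=\frac1{j+1}\binom{2j}{j}$ is the Catalan number. Since $\delta_4=1$, it follows that $\delta_d=\frac12C_{d-2}C_{d-3}$. By Legendre's formula, the exponent of $2$ in $C_j$ is $\alpha(j+1)-1$. So the exponent of $2$ in $\delta_d$ is
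\[
 \alpha(d-1)+\alpha(d-2)-3 .
\]
This is zero for $d=5$ and for $d=2^k+2$ with $k\ge2$, as required in Section \ref{sec:odd}.

\end{document}
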